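# The Position–Heading Trade-off of a Quadrotor with Position-Only SLAM Integration: A Lower Bound That Is Sharp at Low Gyroscope Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quadrotor that receives inertial data and a noisy position but no attitude measurement, as in the SLAM-integrated control system of Greiff, Persson, Sun, Åström and Robertsson. In a model with white noise and ideal inner loops, we bound the mean-square heading error from below for every causal controller and estimator with a given mean-square position error. The reference may be straight, or level and periodic. Explicit controllers, with no preset actuator limits, approach the bound as the gyroscope noise intensity $q$ tends to zero, on horizons that are long compared with $q^{-1/2}$ and at most polynomial in $1/q$. In this regime, the optimal root-mean-square position and heading errors in hover are related by
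$$\sigma^2=\frac{qr}{\Theta^4}+\frac{27\,q_a\Theta^{12}}{4q^3},$$
on the branch where $\sigma$ decreases with $\Theta$. Here $r$ and $q_a$ are the position and accelerometer noise intensities.

## 1. INTRODUCTION

A small unmanned aerial vehicle (UAV) that inspects shelves must hold both its position and the direction of its camera. Greiff et al. [1] address this task with a geometric controller on $\mathrm{SU}(2)\times\mathbb R^3$, related to that of [2], and prove exponential stability under full-state feedback. In their implementation, a simultaneous localization and mapping (SLAM) system passes only a position to the on-board extended Kalman filter (EKF) [3], which is driven by an inertial measurement unit (IMU). Their reference consists of linear splines, so it has no acceleration between corners. We ask how far any change of controller and filter can improve a system with this interface.

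The qualitative obstacle is known. Without horizontal acceleration, heading is unobservable from position and IMU data [4], and the almost globally convergent observer of [5] accordingly assumes persistent excitation. Recent flights in [6] show much more yaw drift with a position feed than with a full pose feed, and trajectories can be optimized to improve observability [7]. These works do not give the best achievable accuracy. In closed loop, noise itself moves the vehicle, and a controller may amplify that motion, add probing, or maneuver in bursts when it becomes uncertain.

This is a dual control problem [8]. The closest lower bounds that we know are those of Ziemann and Sandberg [9], who combine the van Trees inequality with a bound on information in terms of control cost. They treat linear systems with constant unknown parameters and obtain the order of the regret. Optimizing information against an output variance, including by feedback, is classical in experiment design [10], [11]. We use both ideas, together with the Bobrovsky–Zakai method for diffusions [12]. Here the unknown is a drifting rotation, the state is partially observed, and we determine the entire trade-off curve with its constants. We are not aware of an earlier result of this kind for position-aided flight.

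### 1.1 Contributions

The following results hold in the model of Section 2.

- We prove a finite-horizon lower bound on the heading error, valid at all noise levels and for all causal controllers. In straight flight, it rules out long-run position and heading errors that are both proportional to the noise amplitude.
- We show that the bound is asymptotically sharp at low gyroscope noise, on the horizons stated in the abstract. The frontier is explicit for hover, straight flight and every level periodic reference, including circles and closed linear splines.
- We give controllers that approach the frontier. They use no probing signal in hover. Instead, they overreact to measurement noise and exaggerate the corners of the reference by a prescribed amount.

### 1.2 Notation

We write $S(a)b=a\times b$ and $K=S(e_3)$. The horizontal part of $x\in\mathbb R^3$ is $x_h\in\mathbb R^2\cong\mathbb C$. The symbol $\circ$ marks Stratonovich differentials, and $\langle F\rangle=T^{-1}\mathbb E\int_0^TF\,dt$. With $\partial=d/dt$, let
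$$D=\partial^2+\sqrt2\,\partial+1,\qquad H=\partial^2D^{-1}.$$
All filters are causal and start from rest. Note that $|D(i\omega)|^2=1+\omega^4$.

### 1.3 Structure

Section 2 introduces the model. Section 3 states the main result and bounds the excitation that a position budget allows. Section 4 turns this into a heading bound and presents the controller. Section 5 gives examples and Section 6 concludes. The controller is analyzed in the Appendix.

## 2. PRELIMINARIES

**Definition 1.** Let $X\in\mathrm{SU}(2)$ represent $R\in\mathrm{SO}(3)$ as in [1], so that $\mathrm{diag}(e^{i\theta/2},e^{-i\theta/2})$ represents $e^{\theta K}$. The *heading* $\psi(R)\in(-\pi,\pi]$ is $2\arg [X]_{11}$ modulo $2\pi$. We set $\psi(R)=0$ if $[X]_{11}=0$.

This is the angle prescribed in construction (iii) of the desired attitude in [1]. Whenever $[X]_{11}\ne0$,
$$\psi(e^{\theta K}R)=\psi(R)+\theta\pmod{2\pi}.\tag{1}$$

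We use the IMU-driven model
$$\begin{aligned}dp&=v\,dt,& dv&=(Ra-ge_3)\,dt+\sqrt{q_a}\,dB,\\ dR&=R\,S(u\,dt+\sqrt q\circ dW^b),& dy&=p\,dt+\sqrt r\,dV,\end{aligned}\tag{2}$$
where $y$ is the integrated position measurement. The inner loops are ideal: the controller sets the specific force $a$ and the rate $u$ indicated by the IMU, and the true values differ from these by white noise. For a quadrotor, $a$ is a nonnegative multiple of $e_3$. The lower bounds allow any $a\in\mathbb R^3$.

**Definition 2.** A *controller* chooses $a$, $u$ and a desired attitude $R_d$ as causal measurable functionals of $y$ and of an independent random seed $\Xi$. It is *admissible* if $a$ and $u$ are integrable on $[0,T]$ for almost every seed and Wiener path $y$, and the closed loop has a weak solution. Its errors relative to a reference $p_r$ are
$$\sigma^2=\langle|(p-p_r)_h|^2\rangle,\qquad \Theta^2=\langle e_\psi^2\rangle,\qquad e_\psi=\psi(RR_d^\top).$$

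As in [1], the attitude error is taken relative to the desired attitude. Since $R_d$ is unrestricted, a lower bound on $\Theta$ also covers the error relative to the reference attitude, and the error of any attitude estimate. It also bounds the distance $\Gamma$ of [1], because $\Gamma(X_d,X)\ge1-\cos(e_\psi/2)\ge e_\psi^2/\pi^2$.

Let $\omega_0=(q_a/r)^{1/4}$. Unless physical units are specified, we measure time in units of $1/\omega_0$ and length in units of $\sqrt{r\omega_0}$, so that $q_a=r=1$. We assume the following throughout.

- **(A1)** $W^b,B,V$ are independent standard Brownian motions in $\mathbb R^3$, and $q,q_a,r,g>0$.
- **(A2)** The reference $p_r(t)$ is $p_0+v_0t$ plus a continuous, horizontal, $T_r$-periodic path with Fourier series $\sum_{k\ne0}c_ke^{i\omega_kt}$, where $\omega_k=2\pi k/T_r$. The heading reference $\psi_r$ is $C^1$, with $\psi_r(0)=0$.
- **(A3)** $R(0)=I$. The pair $(p(0),v(0))$ is Gaussian with mean $(p_0,v_0)$ and is independent of the noise. Its three axes are independent, each with the stationary Kalman covariance $\begin{bmatrix}\sqrt2&1\\1&\sqrt2\end{bmatrix}$.

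*Straight flight* means that all $c_k$ vanish, and includes hover. By a Galilean change of coordinates, we take $p_0=v_0=0$.

Let $\dot Q=QS(u)$, with $Q(0)=I$, define the dead-reckoned attitude. Its error $U=RQ^\top$ satisfies
$$dU=\sqrt q\,S(\circ dW)\,U,\qquad W=\int R\,dW^b.$$
By Lévy's characterization, $W$ is a Brownian motion independent of $B$, $V$, $\Xi$ and the initial state. Moreover, $Ra=UQa$, where $Qa$ depends only on $(\Xi,y)$. An observer who knew $U$ could run the filter
$$d\hat p=\hat v\,dt+\sqrt2\,d\nu,\qquad d\hat v=(UQa-ge_3)\,dt+d\nu,\qquad d\nu=dy-\hat p\,dt.\tag{3}$$
We recall its standard properties [13], writing $\mathcal E(p;y)=\exp(\int p\cdot dy-\frac12\int|p|^2dt)$.

**Lemma 1.** Let $\mathcal G_t$ be the filtration of $(\Xi,U,y)$. Let $\mathbb P_0$ be the law under which these are independent, $\Xi$ and $U$ keep their distributions, and $y$ is a Brownian motion. For an admissible controller:

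1. the law of $(\Xi,U,y)$ has density $\mathcal E(\hat p;y)$ with respect to $\mathbb P_0$;
2. given $\mathcal G_t$, the position $p(t)$ is Gaussian with mean $\hat p(t)$ and covariance $\sqrt2I$;
3. $(W,\nu)$ is a standard $\mathcal G_t$-Brownian motion.

*Proof.* Write $p=p^0+p^1$, where $p^1$ is the double integral of $UQa-ge_3$, and $p^0$ is generated by the initial state and $B$. Put $y^0=y-\int p^1dt$. By Girsanov's theorem, the density of $(\Xi,U,y,p^0)$ relative to $\mathbb P_0\otimes\mathrm{law}(p^0)$ is
$$\mathcal E(p;y)=\mathcal E(p^1;y)\,\mathcal E(p^0;y^0).$$
The theorem applies because $p$ is continuous under both laws.

Only the last factor involves $p^0$, and it is the likelihood of the uncontrolled Kalman–Bucy problem with observation $y^0$. The conditional law of $p^0(t)$ is therefore Gaussian, with mean $\hat p^0=\hat p-p^1$ and covariance $\sqrt2I$. Integrating out $p^0$ replaces that factor by $\mathcal E(\hat p^0;y^0)$. This proves the first two claims. The third follows from the first by Girsanov's theorem. ∎

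In particular,
$$\sigma^2=2\sqrt2+\langle|\hat p_h-p_r|^2\rangle.\tag{4}$$

**Definition 3.** The *excitation* is $z=D^{-1}(Ra-ge_3)$. The *filtered measurement* $(\chi,\eta)$ is defined by $d\chi=\eta\,dt$ and $d\eta=dy-(\sqrt2\eta+\chi)\,dt$.

Differentiating twice with (3) shows that $\hat p-\sqrt2\eta-\chi$ solves the equation that defines $z$, with zero initial data. Hence
$$d\chi=\eta\,dt,\qquad d\eta=z\,dt+d\nu,\qquad \hat p=z+\sqrt2\eta+\chi.\tag{5}$$

## 3. THE CONTROL PROBLEM

### 3.1 Problem Statement

**Problem 1.** Given a position budget $P>2\sqrt2$, find $\Theta_*^2(P)$, the infimum of $\Theta^2$ over admissible controllers with $\sigma^2\le P$.

### 3.2 Intuition

A small heading error rotates $z_h$, which is observed in unit noise by (5). The position feed thus acts as a heading sensor with information rate $|z_h|^2$. For a constant rate $Z$, a scalar Kalman filter would give $\Theta^2=\sqrt{q/Z}$.

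Equation (5) also makes $z$ the input of a noisy double integrator. We will see that, in hover, $\sigma^2$ equals $\langle|z_h|^2\rangle+\langle|\chi_h|^2\rangle$ up to a boundary term. The first part of the position error is informative and the second is wasted. Minimizing the waste is a linear-quadratic problem.

### 3.3 The Frontier

For $\mu\ge1$, let $d_k=(\mu^4-1)\,\omega_k^4/(\omega_k^4+\mu^4)$ and define
$$P(\mu)=\frac{3\mu+\mu^{-3}}{\sqrt2}+\sum_{k\neq0}|c_k|^2d_k^2,\qquad Z(\mu)=\frac{3\mu}{\sqrt2}+\sum_{k\neq0}|c_k|^2(1+d_k)^2\frac{\omega_k^4}{1+\omega_k^4}.\tag{6}$$
Both functions are continuous, and $P$ increases strictly from $2\sqrt2$ to infinity. Every budget in Problem 1 therefore equals $P(\mu)$ for exactly one $\mu>1$. We also define the *exaggerated reference*
$$p_*(t)=\sum_{k\neq0}(1+d_k)\,c_ke^{i\omega_kt}.$$
It is continuous, since it differs from $\mu^4p_r$ by an absolutely convergent series.

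**Proposition 1 (Position–heading frontier).** Assume (A1)–(A3), and fix $q_a,r,g$, the reference, and $\mu>1$. Let $q\to0$, with horizons $T=T(q)$ such that

- **(A4)** $T\sqrt q\to\infty$, and $T\le q^{-N}$ for some fixed $N$.

Then
$$\Theta_*^2\big(P(\mu)\big)=(1+o(1))\sqrt{\frac{q}{Z(\mu)}}.\tag{7}$$
The lower bound in (7) does not need $T\le q^{-N}$. The upper bound is obtained with $a\in\mathbb R_{\ge0}e_3$ and $\psi(R_d)=\psi_r$ modulo $2\pi$.

*Proof.* By Lemma 2 below, every controller within the budget has $\langle|z_h|^2\rangle\le Z(\mu)+CT^{-1/2}$. Apply Lemma 3 with this value of $\bar Z$. We have $\lambda\to0$ and $\lambda T\to\infty$, and only controllers with $\Theta^2=O(\sqrt q)$ need to be considered. This gives the lower bound.

For the upper bound, apply Proposition 2 with $\mu'\in(1,\mu)$ and $\delta<P(\mu)-P(\mu')$. Then let $\mu'\to\mu$. ∎

In straight flight, eliminating $\mu$ from (6) gives $P=Z+27/(4Z^3)$. In physical units $Z=qr/\Theta^4$, so the limiting frontier is
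$$\sigma^2=\frac{qr}{\Theta^4}+\frac{27\,q_a\Theta^{12}}{4q^3},\qquad \Theta^4<\frac{\sqrt2\,q}{3\,\omega_0}.\tag{8}$$
Its first term has a counterpart at every noise level.

**Corollary 1.** Assume (A1)–(A3) and straight flight. In physical units, every admissible controller with $\sigma<\infty$ satisfies
$$\sigma\,\Theta^2\ \ge\ \sqrt{qr}\ \frac{\big(1-\Theta^2/2-1/(\lambda T)\big)_+^2}{(1+\lambda/\omega_0)^4},\qquad\lambda=\sigma\sqrt{q/r}.\tag{9}$$
If $(q,q_a,r)$ are all multiplied by $\varepsilon^2$, where $\varepsilon\to0$ and $\varepsilon T\to\infty$, then $\sigma$ and $\Theta$ cannot both be $o(\varepsilon^{2/3})$.

*Proof.* By Lemma 2, we may take $\bar Z=\sigma^2$ in Lemma 3, which gives (9). Under the scaling, $\omega_0$ and $q/r$ are fixed. By (4), $\sigma\ge c\varepsilon$ for some $c>0$, so $\lambda T\to\infty$. If $\sigma,\Theta\to0$, the fraction in (9) tends to one, and $\sigma\Theta^2$ is at least of order $\varepsilon^2$. ∎

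### 3.4 The Price of Excitation

**Lemma 2.** Let $\mu>1$ and $T\ge1$. Every admissible controller with $\sigma^2\le P(\mu)$ satisfies
$$\langle|z_h|^2\rangle\le Z(\mu)+CT^{-1/2},$$
where $C$ depends only on $\mu$ and $p_r$. In straight flight, $C=0$, and $\langle|z_h|^2\rangle\le\sigma^2$ for every admissible controller and every $T>0$.

*Proof.* Put
$$x=\hat p_h-p_*,\qquad w=z_h-Hp_*,\qquad\tilde\chi=\chi_h-D^{-1}p_*,\qquad\tilde\eta=\partial\tilde\chi.$$
By (5), $d\tilde\eta=w\,dt+d\nu_h$ and $x=w+\sqrt2\tilde\eta+\tilde\chi$. Thus $(\tilde\chi,\tilde\eta)$ is the state of a stable filter driven by $x\,dt+d\nu_h$. Since $\sigma<\infty$, all these processes are square integrable, and $\mathbb Ew=H\,\mathbb Ex$.

Define $\mathcal V_\mu=\sqrt2\mu|\tilde\eta|^2+2\mu^2\tilde\chi\cdot\tilde\eta+\sqrt2\mu^3|\tilde\chi|^2$. Itô's formula gives
$$\langle|w+\sqrt2\mu\tilde\eta+\mu^2\tilde\chi|^2\rangle=\langle|w|^2\rangle+\mu^4\langle|\tilde\chi|^2\rangle-2\sqrt2\mu+T^{-1}\mathbb E\mathcal V_\mu(T).\tag{10}$$
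This identity also holds at $\mu=1$, where its left side is $\langle|x|^2\rangle$. Multiply that instance by $\mu^4$ and subtract (10). The quadratic form $\mu^4\mathcal V_1-\mathcal V_\mu$ has positive diagonal entries and determinant $\mu^4(\mu-1)^2(\mu^2+1)$, so it is nonnegative. Therefore
$$\mu^4\big(\langle|x|^2\rangle+2\sqrt2\big)-(\mu^4-1)\langle|w|^2\rangle\ge2\sqrt2\mu.\tag{11}$$

In straight flight, (11) reads
$$\mu^4\sigma^2-(\mu^4-1)\langle|z_h|^2\rangle\ \ge\ 2\sqrt2\mu=\mu^4P(\mu)-(\mu^4-1)Z(\mu).$$
This gives the bound with $C=0$. Dividing by $\mu^4$ and letting $\mu\to\infty$ gives $\langle|z_h|^2\rangle\le\sigma^2$.

In general, put $x_*=p_*-p_r$. Then $\sigma^2=2\sqrt2+\langle|x+x_*|^2\rangle$ and $z_h=w+Hp_*$. By Parseval's identity, $\langle|x_*|^2\rangle$ and $\langle|Hp_*|^2\rangle$ equal the two sums in (6) up to $O(1/T)$. Expanding the squares and using (11), we obtain
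$$\mu^4\big(\sigma^2-P(\mu)\big)-(\mu^4-1)\big(\langle|z_h|^2\rangle-Z(\mu)\big)\ge\frac2T\int_0^T\mathbb Ex\cdot\big[\mu^4x_*-(\mu^4-1)H^*Hp_*\big]dt-O(1/T),$$
where $H^*$ is the adjoint on $L^2(0,T)$.

The periodic part of the bracket vanishes, because
$$\mu^4d_k=(\mu^4-1)\,|H(i\omega_k)|^2\,(1+d_k).$$
The operator $H$ is the identity plus convolution with an exponentially decaying kernel. The bracket is therefore $O(e^{-t/2}+e^{-(T-t)/2})$, and its $L^2$ norm is bounded. The budget gives $\|\mathbb Ex\|_{L^2}=O(\sqrt T)$. Hence the right side is $O(T^{-1/2})$, and the claim follows. ∎

### 3.5 Comments on the Assumptions

The model (2) has no sensor biases, rotor drag or correlated SLAM errors, and we make no claim about those effects. It has no actuator limits. Adding limits preserves the lower bounds, but may prevent their attainment, since the controller below needs increasing bandwidth to approach the frontier.

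Assumption (A3) removes the transient of the Kalman gain. It also gives the controller the exact initial attitude, so the lower bounds are caused by drift alone. The upper limit on $T$ in (A4) is used to control rare large estimation errors. We do not prove attainability on an infinite horizon, or in the scaling of Corollary 1.

## 4. THE ESTIMATION PROBLEM

### 4.1 An Information Inequality

The next lemma allows the excitation to depend arbitrarily on past measurements.

**Lemma 3.** Consider an admissible controller with $\langle|z_h|^2\rangle\le\bar Z$, where $0<\bar Z<\infty$. With $\lambda=\sqrt{q\bar Z}$,
$$\Theta\,(1+\lambda)^2\,(\bar Z/q)^{1/4}\ \ge\ 1-\frac{\Theta^2}2-\frac1{\lambda T}.$$

*Proof.* Fix $t\in(0,T]$. For $\tau\in[0,t]$ and $\varepsilon>0$, define
$$\ell(\tau)=e^{-\lambda(t-\tau)},\qquad\varphi=\ell-e^{-\lambda t},\qquad U^\varepsilon=e^{\varepsilon\varphi K}U.$$
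We replace $U$ by $U^\varepsilon$ and keep $(\Xi,y)$ fixed, so that $Q$, $a$ and $R_d$ do not change. Let $\mathbb P$ and $\mathbb P^\varepsilon$ be the laws on $[0,t]$ of $(\Xi,U,y)$ and $(\Xi,U^\varepsilon,y)$.

*Change of the filter.* Let $\Delta$ be the resulting change of $\hat p$ in (3). It is horizontal and satisfies $D\Delta=G\,Dz_h$, where $G=e^{i\varepsilon\varphi}-1$. By the product rule and $z(0)=\dot z(0)=0$,
$$\Delta=Gz_h-(2\partial+\sqrt2)D^{-1}(\dot Gz_h)+D^{-1}(\ddot Gz_h).$$
The two filters have $L^2$ gains at most $2$ and $1$, since $4\omega^2+2\le4(1+\omega^4)$. Moreover,
$$|G|\le\varepsilon\ell,\qquad|\dot G|\le\varepsilon\lambda\ell,\qquad|\ddot G|\le\varepsilon(1+\varepsilon)\lambda^2\ell.$$
Consequently, along every path,
$$\|\Delta\|_{L^2(0,t)}\le\varepsilon(1+\varepsilon)(1+\lambda)^2\,\|\ell z_h\|_{L^2(0,t)}.\tag{12}$$

*Relative entropy.* The process $U^\varepsilon$ starts at $I$ and solves the equation for $U$, with $W$ replaced by $\int e^{\varepsilon\varphi K}dW+\varepsilon\varphi e_3/\sqrt q$. The first term is a Brownian motion with third component $W_3$. The Cameron–Martin formula and Lemma 1 give
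$$\log\frac{d\mathbb P^\varepsilon}{d\mathbb P}(\Xi,U^\varepsilon,y)=\frac{\varepsilon}{\sqrt q}\int\dot\varphi\,dW_3+\frac{\varepsilon^2}{2q}\int\dot\varphi^2d\tau+\log\frac{\mathcal E(\hat p;y)}{\mathcal E(\hat p+\Delta;y)}.$$
The last term equals $-\int\Delta\cdot d\nu+\frac12\int|\Delta|^2d\tau$. Both stochastic integrals have mean zero, the second by (12). Hence
$$\mathrm{KL}(\mathbb P^\varepsilon\|\mathbb P)\le\tfrac12\varepsilon^2(1+\varepsilon)^2I_t,\qquad I_t=\frac\lambda{2q}+(1+\lambda)^4\int_0^t\ell^2\,\mathbb E|z_h|^2d\tau.$$

*Change of the heading.* Under $\mathbb P_0$, the rotation $U(t)$ has a density and is independent of $QR_d^\top$. Thus (1) applies almost surely to $RR_d^\top=UQR_d^\top$, and the perturbation adds $\varepsilon\varphi(t)$ to $e_\psi(t)$.

Let $F=\sin e_\psi(t)$ and $c>0$. The Donsker–Varadhan inequality gives
$$c\varepsilon\,(\mathbb E^\varepsilon F-\mathbb EF)\le\mathrm{KL}(\mathbb P^\varepsilon\|\mathbb P)+\log\mathbb E\,e^{c\varepsilon(F-\mathbb EF)}.$$
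Divide by $\varepsilon^2$ and let $\varepsilon\to0$ to get
$$c\,\varphi(t)\,\mathbb E\cos e_\psi(t)\le\tfrac12I_t+\tfrac12c^2\operatorname{Var}F.$$
We have $\operatorname{Var}F\le\mathbb Ee_\psi(t)^2$ and $\varphi(t)\cos e_\psi\ge1-e_\psi^2/2-e^{-\lambda t}$. Optimizing over $c$ therefore yields
$$1-\tfrac12\mathbb Ee_\psi(t)^2-e^{-\lambda t}\le\sqrt{I_t\,\mathbb Ee_\psi(t)^2}.$$

Finally, average over $t$ and apply the Cauchy–Schwarz inequality. By Fubini's theorem,
$$\frac1T\int_0^TI_t\,dt\le\frac\lambda{2q}+\frac{(1+\lambda)^4\bar Z}{2\lambda}\le(1+\lambda)^4\sqrt{\bar Z/q},$$
which proves the claim. ∎

### 4.2 Integration of Controller and Estimator

The design parameters are $\mu\ge1$, a lag $\kappa>0$, a gain $\gamma>0$, and a horizontal $T_r$-periodic trigonometric polynomial $b(t)$ with zero mean.

*Position law.* From the filtered measurement, compute
$$(1+\kappa\partial)^3\zeta=b-\sqrt2\mu\,\eta-\mu^2\chi,\qquad n=ge_3+\zeta,\qquad\alpha=ge_3+D\zeta.\tag{13}$$
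Here $\zeta$ is the desired excitation and $\alpha$ is the desired specific force. Following construction (iii) of [1], let $R_d=R_Ae^{\psi_rK}$, where $R_A$ is the smallest rotation that takes $e_3$ to $\alpha/|\alpha|$.

*Drift estimator.* Let
$$d\bar U=\gamma\,S\big(n\times(\circ\,d\eta-\zeta\,dt)\big)\,\bar U,\qquad\bar U(0)=I.\tag{14}$$
This is a complementary filter [14] whose reference vector is a filtered specific force, as in [5]. To obtain finite rates, we interpolate it. Set $\hat U=I$ on $[0,1]$. On $[j,j+1]$, for $j\ge1$, let $\hat U$ follow a shortest geodesic from $\bar U(j-1)$ to $\bar U(j)$ at constant speed.

*Commands.* Set
$$Q=\hat U^\top R_d,\qquad S(u)=Q^\top\dot Q,\qquad a=\min(|\alpha|,1/q)\,e_3.\tag{15}$$

**Proposition 2.** Assume (A1)–(A4), with $q_a,r,g$ and the reference fixed. Let $\mu\ge1$ and $\delta>0$. There exist $\kappa$, $b$ and $Z_\sharp>0$, independent of $q$, such that the controller (13)–(15) with $\gamma=\sqrt{q/Z_\sharp}$ is admissible and
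$$\limsup_{q\to0}\sigma^2\le P(\mu)+\delta,\qquad\limsup_{q\to0}\frac{\Theta^2}{\sqrt q}\le\frac1{\sqrt{Z(\mu)}}+\delta.$$
Its time-averaged mean-square altitude error stays bounded. In straight flight, $b=0$.

*Proof.* See the Appendix. The proof shows that the translational loop stays close to a linear Gaussian system, and then averages the slow attitude error over that system. ∎

## 5. NUMERICAL EXAMPLES

We evaluate the limiting formulas for illustrative noise levels. These are neither simulations nor measurements of the system in [1]. Take $r=2\cdot10^{-6}$ m²s, corresponding to 1 cm errors at 50 Hz, with $q_a=1.25\cdot10^{-3}$ m²/s³ and $q=2\cdot10^{-6}$ rad²/s. Then $\omega_0=5$ rad/s.

### 5.1 Hover

The table lists points on (8). The flight must be long compared with the time constant $1/\lambda$.

| $\mu$ | $\sigma$ [mm] | $\Theta$ [deg] | $1/\lambda$ [s] |
|---|---|---|---|
| $\to1$ | 5.3 | 1.19 | 217 |
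| 2 | 6.6 | 1.00 | 154 |
| 16 | 18.4 | 0.60 | 54 |
| 256 | 73.7 | 0.30 | 14 |

Away from the smallest position budget, halving the heading error requires about four times the position error.

### 5.2 Linear Splines

Consider a closed level spline with velocity jumps $\Delta v_j$, and put $J=T_r^{-1}\sum_j|\Delta v_j|^2$. In normalized units, Poisson summation in (6) gives
$$P(\mu)\approx\frac{3\mu+\mu^{-3}}{\sqrt2}+\frac{(\mu^4-1)^2}{8\sqrt2\,\mu^3}J,\qquad Z(\mu)\approx\frac{3\mu}{\sqrt2}+\frac{3\mu+\mu^5}{8\sqrt2}J,$$
with errors that are exponentially small in the shortest segment duration. The reference thus contributes through its corners alone. For a square of side 5 m flown at 1 m/s, the limit $\mu\to1$ gives $\Theta\approx0.44^\circ$, compared with $1.19^\circ$ in hover.

## 6. CONCLUSIONS

In the white-noise IMU model, a position-only SLAM interface forces a trade-off between position and heading accuracy that no controller or filter can remove. At low gyroscope noise and on the horizons in (A4), this trade-off is given exactly by (6) and (7). A linear position law and a complementary filter approach it. Within this model and for a given reference, further improvement requires better sensors or additional measurements, such as the SLAM attitude that [1] computes but does not fuse.

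## APPENDIX

*Proof of Proposition 2.*

### Admissibility

The signal $\alpha$ is $C^1$, with $\alpha(0)=ge_3$. When $y$ is a Brownian motion, $\alpha_h$ is a deterministic function minus the response of $(\sqrt2\mu\partial+\mu^2)(1+\kappa\partial)^{-3}$ to planar white noise. Its density is therefore bounded, uniformly on any interval $[t_0,T]$ with $t_0>0$.

A path with Lipschitz constant $C$ that vanishes on this interval comes within $C/j$ of zero at one of $O(j)$ grid points. This has probability $O(j\cdot j^{-2})$. Letting $j\to\infty$, and then $C\to\infty$ and $t_0\to0$, shows that almost surely $\alpha_h\ne0$ on $(0,T]$.

Thus $\alpha$ avoids the closed downward half-axis, outside which $R_A$ is smooth. It follows that $Q$ is piecewise $C^1$, with $Q(0)=I$. Since $a$ is bounded, Girsanov's theorem, applied conditionally on $(U,p^0)$, provides a weak solution.

### The nominal loop

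Let $\xi=(\chi,\eta,\zeta,\dot\zeta,\ddot\zeta)$ and $\rho=z-\zeta$. By (5) and (13), there are constant matrices $A,A_1,A_2$ such that
$$d\xi=(A\xi+A_1b)\,dt+A_2(\rho\,dt+d\nu).\tag{16}$$
We call this system with $\rho=0$ the *nominal loop*. On each axis, its characteristic polynomial is
$$\Pi_\kappa(s)=s^2(1+\kappa s)^3+\sqrt2\mu s+\mu^2.$$
On $\operatorname{Re}s\ge0$, we have $|(1+\kappa s)^{-3}-1|\le3\kappa|s|$ and $|\Pi_0(s)|\ge c(1+|s|^2)$. Hence, uniformly on that half-plane,
$$\Pi_\kappa(s)=(1+\kappa s)^3\,\Pi_0(s)\,(1+O(\kappa)).$$
So $A$ is Hurwitz for small $\kappa$. By dominated convergence of the spectra, the stationary covariance of $(\chi,\eta,\zeta)$ tends to its value at $\kappa=0$.

At $\kappa=0$, the components of $\chi$ and $\eta$ are uncorrelated, with variances $1/(2\sqrt2\mu^3)$ and $1/(2\sqrt2\mu)$. On each axis, this gives
$$\operatorname{Var}\zeta=\frac{3\mu}{2\sqrt2},\qquad\operatorname{Var}(\zeta+\sqrt2\eta+\chi)=\frac{3\mu+\mu^{-3}}{2\sqrt2}-\sqrt2.$$

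The transfer function from $b$ to $\zeta+\sqrt2\eta+\chi$ is $D/\Pi_\kappa$, which has no imaginary zeros. Choose $b$ so that the steady-state mean of this output is a Fourier partial sum of $p_*$. The mean of $\zeta$ is then the periodic response of $H$ to that sum.

For a function $F(t,\xi)$ that is $T_r$-periodic in $t$, let $[F]$ be the period average of its nominal steady-state expectation. Define
$$P_\sharp=2\sqrt2+\big[\,|(\zeta+\sqrt2\eta+\chi)_h-p_r|^2\big],\qquad Z_\sharp=\big[\,|\zeta_h|^2\big].$$
For small $\kappa$ and a long partial sum, these are arbitrarily close to $P(\mu)$ and $Z(\mu)$. Fix such a choice. It remains to show that $\sigma^2\to P_\sharp$ and $\Theta^2\le(1+o(1))\gamma$.

Let $M=|n|^2I-nn^\top$. The nominal axes are independent, $\zeta_3$ is centered, and $[\zeta_h]=0$. Therefore
$$[M]=\operatorname{diag}(M_h,Z_\sharp),\qquad M_h\succeq g^2I.\tag{17}$$

### Localization

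Constants below do not depend on $q$. Recall that $q=Z_\sharp\gamma^2$, and set $L=\gamma^{-1/20}$. Call an event *overwhelming* if its complement has probability $O(q^j)$ for every $j$.

We use the following estimate. Suppose that $dx=(\beta A_0x+f)\,dt+\Sigma\,d(W,\nu)$ and $x(0)=0$, where $A_0$ is a fixed Hurwitz matrix and $0<\beta\le1$. Suppose also that $f$ and $\Sigma$ are adapted, and bounded by constants $\bar f$ and $\bar\Sigma$ up to a stopping time at most $T$. Then, on an overwhelming event and up to that time,
$$|x|\le C\big(\bar f/\beta+\bar\Sigma\sqrt{L/\beta}\big).\tag{18}$$
To see this, split $[0,T]$ into intervals $[t_j,t_j+1/\beta]$. On each, the stopped martingale $\int_{t_j}^te^{-\beta A_0(\tau-t_j)}\Sigma\,d(W,\nu)$ exceeds $\bar\Sigma\sqrt{L/\beta}$ in norm with probability at most $Ce^{-cL}$. By (A4), there are only polynomially many intervals. Summing their geometrically decaying contributions gives (18).

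Define $E=U\bar U^\top$ and $\hat E=U\hat U^\top$, so that $RR_d^\top=\hat E$. Near the identity, write $E=e^{S(\theta)}$. Let $\tau_*$ be the first time at which one of the inequalities
$$|\xi|<L,\qquad|\theta|<L^2\sqrt\gamma,\qquad|\rho-\theta\times n|+\|\hat E-E\|<\gamma L^6\tag{19}$$
fails, with $\tau_*=T$ if none does. We show that $\tau_*=T$ on an overwhelming event. The estimates that follow are on $[0,\tau_*]$, for small $q$.

*First inequality.* We have $|n|+|\alpha|\le CL$, so the thrust does not saturate. Also, $|\rho|\le CL^3\sqrt\gamma\le1$. Applying (18) to (16), with $\beta=1$, gives $|\xi|\le C\sqrt L<L$ on an overwhelming event.

*Third inequality.* By (5) and (14),
$$dE=\sqrt q\,S(\circ dW)E-\gamma E\,S\big(n\times(\rho\,dt+\circ d\nu)\big).\tag{20}$$
The Itô drift and diffusion coefficients of $E$ and $\bar U$ are $O(\gamma L)$. The same martingale bound, now on unit intervals, shows that on an overwhelming event both processes change by at most $C\gamma L^2(1+|t-\tau|)$ between any two times $t,\tau\le\tau_*$. By the definition of $\hat U$,
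$$\|\hat E(\tau)-E(t)\|\le C\gamma L^2(1+|t-\tau|).$$

Since $Ra=\hat E\alpha$, we have $\rho=D^{-1}((\hat E-I)\alpha)$. The kernel of $D^{-1}$ decays exponentially, so
$$\rho(t)=(E(t)-I)(D^{-1}\alpha)(t)+O(\gamma L^3).$$
Here $D^{-1}\alpha=n+O(e^{-t/2})$, and $\|E(t)-I\|\le C\gamma L^2(1+t)$. Therefore
$$\rho=(E-I)n+O(\gamma L^3)=\theta\times n+O(\gamma L^5).$$
The third inequality in (19) thus remains strict on an overwhelming event.

### Averaging

We use the perturbed test function method [15]. Let $F(t,\xi)$ be a polynomial of degree at most two in $\xi$, with continuous $T_r$-periodic coefficients. Let $F_\infty(t)$ be its nominal steady-state expectation, and define
$$\Phi_F(t,\xi)=\int_t^\infty\big(\mathbb E^{\rm nom}_{t,\xi}F(\tau,\xi(\tau))-F_\infty(\tau)\big)\,d\tau-\int_0^t\big(F_\infty(\tau)-[F]\big)\,d\tau.$$
Since $A$ is Hurwitz, $\Phi_F$ is a polynomial of degree at most two with bounded coefficients. Its nominal drift is $[F]-F$. Along the actual system (16), we therefore have $\Phi_F=O(L^2)$ and
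$$d\Phi_F=\big([F]-F+O(L^4\sqrt\gamma)\big)dt+O(L)\,d\nu.\tag{21}$$
Integrating, and using $\gamma T\to\infty$, gives
$$\frac1T\,\mathbb E\int_0^{\tau_*}(F-[F])\,dt=O(L^2/T+L^4\sqrt\gamma)=o(1).\tag{22}$$

*Second inequality.* In exponential coordinates, the left- and right-invariant vector fields in (20) equal the coordinate fields up to $O(|\theta|)$. The Itô correction is $O(\gamma^2L^2)$, and $n\times(\theta\times n)=M\theta$. With (19), this yields
$$d\theta=-\gamma M\theta\,dt+\sqrt q\,dW-\gamma\,n\times d\nu+O(\gamma^2L^7)\,dt+O(\gamma^{3/2}L^3)\,d(W,\nu).$$

Put $\tilde\theta=(I-\gamma\Phi_M)\theta$. By (21), the term $-\gamma(d\Phi_M)\theta$ replaces $M$ by $[M]$ in the drift. It also adds a drift $O(\gamma^2L^6)$ and a diffusion coefficient $O(\gamma^{3/2}L^3)$. The term $-\gamma\Phi_M\,d\theta$, the cross variation, and the replacement of $\theta$ by $\tilde\theta$ in the drift all contribute less. Hence
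$$d\tilde\theta=-\gamma[M]\tilde\theta\,dt+\sqrt q\,dW-\gamma\,n\times d\nu+O(\gamma^2L^7)\,dt+O(\gamma^{3/2}L^3)\,d(W,\nu).\tag{23}$$
By (17), $-[M]$ is Hurwitz. Applying (18) with $\beta=\gamma$ gives, on an overwhelming event,
$$|\theta|\le2|\tilde\theta|\le C(\gamma L^7+L^{3/2}\sqrt\gamma)<L^2\sqrt\gamma.$$

All three inequalities in (19) are now strict at $\tau_*$ on an overwhelming event. By continuity, $\tau_*=T$ on that event.

### The two errors

Apply Itô's formula to $\tilde\theta_3^2$, using (17) and (23). The third component of $n\times d\nu$ has quadratic variation $|\zeta_h|^2dt$, so
$$0\le\mathbb E\,\tilde\theta_3(\tau_*)^2=\mathbb E\int_0^{\tau_*}\Big(-2\gamma Z_\sharp\tilde\theta_3^2+q+\gamma^2|\zeta_h|^2+O(\gamma^{5/2}L^9)\Big)dt.$$
Now use (22) with $F=|\zeta_h|^2$, together with $q=\gamma^2Z_\sharp$ and $L^9\sqrt\gamma\to0$. This gives
$$\frac1T\,\mathbb E\int_0^{\tau_*}\tilde\theta_3^2\,dt\le(1+o(1))\,\gamma.$$

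The function $\psi$ is smooth near $I$, with differential $\theta\mapsto\theta_3$. Hence $e_\psi=\psi(\hat E)=\tilde\theta_3+O(\gamma L^6)$ before $\tau_*$, and $\gamma L^6=o(\sqrt\gamma)$. The time after $\tau_*$ contributes at most $\pi^2\,\mathbb P(\tau_*<T)=o(\gamma)$. Therefore
$$\Theta^2\le(1+o(1))\sqrt{q/Z_\sharp}.$$

Finally, before $\tau_*$ we have $\hat p=\zeta+\sqrt2\eta+\chi+O(L^3\sqrt\gamma)$. The bound $|a|\le1/q$, together with (3) and (A4), shows that $\sup_{t\le T}\mathbb E|\hat p(t)|^4$ is at most polynomial in $1/q$. By the Cauchy–Schwarz inequality, the time after $\tau_*$ contributes $o(1)$ to the position error. Equations (4) and (22) then give $\sigma^2\to P_\sharp$. The same argument for the third coordinate bounds the altitude error. ∎
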